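# Separability Given a Hidden Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the dependence among a set of finite-valued variables, called indicators, is the work of one hidden variable. Three formulations are compared. The first requires the covariances of the indicators to fit a linear model with $k$ common factors under all virtual evidence. The second requires the indicators to be a mixture of $k+1$ product distributions under all such evidence. The third requires a single hidden variable with $k+1$ values, each of which places the indicators in different components of a belief network. We prove that the three are equivalent whenever there are five disjoint groups of indicators such that the loadings of no group lie on a quadric. Four groups do not suffice. With no condition on the loadings, the first formulation still disconnects all but $4(k+1)^4$ indicators by a signed mixture of $2^k$ terms, and neither the signs nor the number $2^k$ can be avoided. When the remaining variables are binary, we also derive the hidden variable from ordinary observations, assuming that five indicators each distinguish the classes, in the sense of linear independence, in every stratum.

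## 1 Introduction

Geiger and Heckerman (1990) asked whether two variables that are independent in all circumstances must lie in different components of a belief network. They called this property *separability* and proved it for strictly positive binary distributions and for regular Gaussian distributions. It turns judgments about pairs of variables, each made in one context, into a statement about the structure of the whole domain.

The findings in a diagnostic problem, however, are seldom independent. One hopes instead that an unobserved disease accounts for their dependence. This paper studies separability in that setting, where the existence of the unobserved variable is itself part of what must be proved.

Consider three formulations of the sentence "the variables in $Y$ are related only through a hidden hypothesis". In the first, whatever evidence is received, the covariances between different members of $Y$ have the form

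$$\mathrm{Cov}(X_a,X_b)=\lambda_a\cdot\lambda_b,\qquad \lambda_a\in\mathbb R^k .$$

This is the factor model that originates with Spearman (1904). In the second, whatever evidence is received, the distribution of $Y$ is a mixture of $k+1$ product distributions. In both, the explanation may be chosen afresh for each body of evidence. In the third, one variable $h$ with $k+1$ values can be added to the domain so that, given any value of $h$, no two members of $Y$ are connected in a belief network of the entire domain.

Our main result is that the first formulation, which mentions only pairs, implies the third as soon as $Y$ contains five disjoint *views* of the factors (Theorem 1). For one factor, a view is just an indicator with a nonzero loading. Neither strict positivity nor faithfulness is assumed, and the number five is sharp. We then determine what survives with no assumption on the loadings (Theorem 2), and we treat evidence that consists of observed values of binary variables (Theorem 3).

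The easy directions are classical. Latent classes produce factor covariances (Gibson, 1959), and a factor model survives suitable selection of the population (Meredith, 1964). Kruskal (1977) and Allman, Matias and Rhodes (2009) show that three groups of indicators identify a hidden variable that is assumed to exist. Silva et al. (2006) infer hidden variables from covariances under linearity and faithfulness assumptions.

Closer to our question are criteria for existence. Pearl and Tarsi (1986) give one for three binary variables and two classes. Allman et al. (2015) give one for two classes and any number of variables, in terms of the entire joint table. Junker and Ellis (1997) characterize monotone latent traits using infinitely many indicators. None of these places further variables in a network. For two indicators, Moshkovitz and Zhu (2026) show in effect that low rank under all evidence yields a signed decomposition, with a bound on its length that depends on the number of further variables.

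## 2 Factors, Classes and Connectedness

Throughout, $U$ is a finite set of variables with finitely many values each, and $P$ is a distribution over $U$, possibly with zeros. We fix a set $Y\subseteq U$ of at least two *indicators*. The other variables are *covariates*. An *atom* is a variable together with one of its values. We use $a,b,c$ for atoms, write $a\in i$ when $a$ belongs to the variable $i$, and write $a\in A$ when it belongs to a variable in the set $A$. The random variable $X_a$ is 1 when $a$ occurs and 0 otherwise.

**Definition** (Pearl, 1988) *Virtual evidence*, or simply *evidence*, assigns a weight $z_a>0$ to every atom. It changes $P$ to the distribution $P_z$ in which the probability of each configuration is multiplied by the weights of its atoms and the result is normalized.

Thus $P_z$ is the posterior after a separate noisy observation of each variable, the indicators included.

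**Definition** $P_z$ *has $k$ factors* iff there are vectors $\lambda_a\in\mathbb R^k$, called *loadings*, such that

$$\mathrm{Cov}_z(X_a,X_b)=\lambda_a\cdot\lambda_b \tag{1}$$

whenever $a$ and $b$ belong to different indicators. The set $Y$ is *totally $k$-factorial* iff $P_z$ has $k$ factors for every $z$.

We always normalize the loadings so that $\sum_{a\in i}\lambda_a=0$ for each indicator $i$. This loses nothing, because the sum is orthogonal to the loadings of every other indicator and may be subtracted from one of its terms.

**Definition** $Y$ is *totally $r$-mixed* iff, for every $z$, the marginal of $P_z$ on $Y$ is a mixture of at most $r$ product distributions. These are called *classes*.

**Definition** A *table* is a real function of the values of a set of variables. A table over $U$ *disconnects* $Y$ iff it is a product of tables over disjoint sets, each containing at most one indicator. The set $Y$ is *$r$-disconnected* iff $P$ is the marginal of a distribution $P(h,U)$, where $h$ has at most $r$ values, such that each $P(U\mid h=\boldsymbol h)$ disconnects $Y$.

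By Theorems 3 and 4 of Geiger and Heckerman (1990), a distribution disconnects $Y$ iff the indicators lie in different components of its minimal belief networks. The components may depend on the value of $h$.

Evidence preserves the independence of disjoint sets, so an $r$-disconnected set is totally $r$-mixed. A totally $(k+1)$-mixed set is totally $k$-factorial by the law of total covariance: take for $\lambda_a$ the probability of $a$ as a function of the class, minus its mean. The converse statements need redundancy, as the following example shows.

**Example 1** Let $y_1,\dots,y_4$ take the values $\pm1$. For $\frac12\le s\le1$, let $Q_s$ be the equal mixture of the two product distributions with means

$$\pm\Big(s,\ s,\ s,\ \frac1{4s}\Big).$$

Its odd moments vanish, and its nonconstant even moments are $s^2$, $1/4$ and $s^2/4$. Hence $Q_s$ is an affine function of $s^2$. Let a fair binary covariate $e$ choose between $s^2=1/4$ and $s^2=1/2$. Evidence on $e$ produces another $Q_s$, and evidence on the indicators preserves the number of classes. So the indicators are totally 2-mixed.

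They are not 2-disconnected. The classes of $Q_s$ are unique (Kruskal, 1977), so given $h$ and $e$ the means of $y_1$ and $y_2$ would both have absolute value $s$. Given $h$, both indicators would then depend on $e$ and lie in its component.

**Definition** For given loadings, let $\Lambda_i$ be the span of the loadings of indicator $i$. A set $G$ of indicators is a *view* iff no nonzero quadratic form on $\mathbb R^k$ vanishes on all the spaces $\Lambda_i$, $i\in G$.

A single indicator is a view when its loadings span $\mathbb R^k$. A set of $k(k+1)/2$ binary indicators with generic loadings is also a view.

**Theorem 1** *Suppose that, for some evidence $z$, the distribution $P_z$ has $k$ factors with five disjoint views. Then the following are equivalent:*

*(a) $Y$ is totally $k$-factorial;*

*(b) $Y$ is totally $(k+1)$-mixed;*

*(c) $Y$ is $(k+1)$-disconnected.*

*When they hold, $P(h,U)$ is unique up to renaming the values of $h$.*

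All proofs are in the appendix. The hypothesis concerns only one covariance matrix, for instance that of $P$ itself. Example 1 has $k=1$ and four views, so five cannot be lowered. For $k=0$ every set is a view, and the theorem is separability for virtual evidence. That case is a known criterion for factoring multilinear polynomials (Shpilka and Volkovich, 2010).

For $k=1$, the theorem gives Spearman's criterion an exact meaning for discrete data. If five or more mutually correlated indicators fit one common factor under all evidence, then that factor is a binary variable, and it disconnects them.

## 3 Arbitrary Loadings

Views do not exist when $k\ge2$ and each indicator measures just one of the $k$ factors. In that situation $k+1$ classes are too few. If each of $k$ independent fair bits is copied into many indicators, then $Y$ is totally $k$-factorial, yet two complete sets of copies have a joint table of rank $2^k$. The next theorem shows that this is the worst case.

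**Theorem 2** *If $Y$ is totally $k$-factorial, then there is a set $Y'\subseteq Y$, omitting at most $4(k+1)^4$ indicators, such that $P$ is a sum of at most $2^k$ real tables over $U$, each of which disconnects $Y'$.*

The bounds do not depend on the number of variables or on their numbers of values. The copied bits show that $2^k$ cannot be reduced, even if a larger bounded number of indicators is omitted. The tables may have negative entries, and this too is unavoidable.

**Example 2** Give two signs $h_1,h_2$ the weights

$$\pi(h_1,h_2)=(1+0.6\,h_1+0.6\,h_2)/4 .$$

One weight is negative, but the formal covariance matrix is positive definite: its diagonal entries are $0.64$ and the others are $-0.36$. Attach to each $h_j$ a set of $m$ indicators with values $\pm1$ and mean $\varepsilon h_j$, all independent given $(h_1,h_2)$.

For small $\varepsilon>0$ the resulting table on the indicators is strictly positive. Evidence multiplies each weight, up to a common constant, by a number between $(1-\varepsilon)^{2m}$ and $(1+\varepsilon)^{2m}$. For small $\varepsilon$ the covariance of $(h_1,h_2)$ therefore stays positive definite under all evidence. The mean of each indicator remains an affine function of its own $h_j$, so $Y$ is totally 2-factorial.

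Nevertheless, if $m>E+R+2$, then after any $E$ indicators are omitted the rest are not a mixture of $R$ product distributions. This is verified in the appendix. In Theorem 1, therefore, views cannot be replaced by any number of groups whose loadings merely span $\mathbb R^k$.

## 4 Instantiated Evidence

The circumstances considered by Geiger and Heckerman are observed values of variables. For binary covariates these suffice to pass from classes to a hidden variable, provided that redundancy is present in each circumstance.

**Definition** A *stratum* is an event $Z=\boldsymbol Z$ of positive probability, where $Z$ is a possibly empty set of covariates. It is *resolved* iff the distribution of $Y$ given this event is a product distribution, or is a finite mixture of product distributions, with positive weights, whose marginals are linearly independent on each of five indicators.

The number of classes and the choice of the five indicators may vary from one stratum to another.

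**Theorem 3** *Suppose that all covariates are binary and every stratum is resolved. Let $r$ be the number of classes for $Z=\emptyset$. Then $Y$ is $r$-disconnected, and the classes of every stratum are the distributions $P(Y\mid h=\boldsymbol h,Z=\boldsymbol Z)$ of one and the same hidden variable.*

Example 1 again shows that four indicators would not do. With two indicators and one class in every stratum, Theorem 3 gives the separability of binary distributions without strict positivity, as anticipated by Geiger and Heckerman (1993).

## 5 Acquiring a Hidden Hypothesis

Similarity networks and multinets (Geiger and Heckerman, 1996) begin with a list of hypotheses supplied by an expert, and then ask which variables are connected under each. The results above give conditions under which the list is determined by the observable domain.

Suppose an expert can sort patients into types within each subpopulation. Nothing in this ability says that the types found among smokers correspond to those found among the elderly, and Example 1 shows that they need not. Under the hypotheses of Theorem 3 they do correspond. Moreover, within each type, every background variable is connected to at most one indicator.

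Theorem 1 asks for less, since covariances involve only two findings at a time. Although it quantifies over all evidence, everything except the signs can be certified by one randomly chosen body of evidence.

**Corollary 4** *Fix $P$ and $k\ge1$. For all $z$ outside a set of measure zero, the following holds. If $P_z$ has $k$ factors with five disjoint views, then $P$ is a sum of $k+1$ real tables that disconnect $Y$. These tables are nonnegative iff $Y$ is totally $k$-factorial.*

These statements concern exact probabilities. We make no claim about the accuracy needed when the probabilities are estimated or elicited.

## 6 Summary

We have compared three ways of attributing dependence to a hidden hypothesis: by factors, by classes, and by disconnection in a belief network. They coincide when five disjoint views are available, and they may differ when there are four. Without views, $k$ persistent factors yield a signed mixture of $2^k$ tables that disconnect all but a bounded number of indicators. Three groups of indicators are enough to identify the classes of one population, whereas five are needed in general to ensure that the classes found under different evidence are values of the same variable.

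## Appendix

We identify a table $g$ over $U$ with the polynomial obtained by summing, over all configurations, the entry of $g$ times the weights of the configuration's atoms. This polynomial is linear in the weights of each variable. Atoms used as subscripts on a polynomial denote partial derivatives, so $g_{ab}=0$ when $a$ and $b$ belong to the same variable.

Let $f$ be the polynomial of $P$. Given loadings for $P_z$, put

$$\ell_a=(E_zX_a,\ \lambda_a)/z_a\in\mathbb R^{k+1},\qquad \mathbf 1=(1,0).$$

Then $\sum_{a\in i}z_a\ell_a=\mathbf 1$, and (1) becomes

$$f_{ab}=f\;\ell_a\cdot\ell_b\qquad(a,b\text{ in different indicators}). \tag{2}$$

The vectors $\ell_a$ of indicator $i$ span $V_i=\mathbb R\oplus\Lambda_i$. The loadings of a view span $\mathbb R^k$, since otherwise the square of a linear form would vanish on them. It follows that $G$ is a view iff no nonzero quadratic form on $\mathbb R^{k+1}$ vanishes on all $V_i$, $i\in G$.

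A *linear statistic* is a combination $\sum_a t_aX_a$ over atoms of indicators. Its *value* is $[\sum_a t_aX_a]=\sum_a t_az_a\ell_a$. Every function of one indicator is a linear statistic, and $[1]=\mathbf 1$. A *product table* is a nonzero product of one-variable tables.

We use three published results.

**(K)** (Kruskal, 1977) Suppose a table is a sum of $r$ product tables, and its variables can be partitioned into three sets on each of which the $r$ factors are linearly independent. Then every expression of it as a sum of at most $r$ product tables has the same terms.

**(LP)** (Lovitz and Petrov, 2023) Suppose a list of at least two product tables cannot be split into two nonempty parts whose spans meet only in zero. If their factors on variable $i$ span a space of dimension $d_i$, then the tables span a space of dimension greater than $\sum_i(d_i-1)$.

Consequently, any list of product tables with sum zero breaks into *components*, each with sum zero, such that a component of $N$ tables satisfies

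$$\sum_i(d_i-1)\le N-2. \tag{3}$$

**(S)** (Bochnak, Coste and Roy, 1998) A semialgebraic set whose projection has nonempty interior has a smooth section over some open box.

The first lemma is essentially due to Shpilka and Volkovich (2010).

**Lemma 5** *Let $g$ be a nonzero table with $gg_{ab}=g_ag_b$ for all atoms $a,b$ of different indicators. Then $g$ disconnects $Y$.*

**Proof:** Factor $g$ into irreducible polynomials. Since $g$ is homogeneous of degree one in the weights of each variable, each variable occurs in exactly one factor. Suppose a factor $p$ contains two indicators. Choose an atom $a$ of one and an atom $b$ of the other with $p_a,p_b\ne0$. The hypothesis gives $pp_{ab}=p_ap_b$. So $p$ divides $p_a$ or $p_b$, which is impossible by degree. $\square$

For $Y'\subseteq Y$, let $w$ denote the weights of all variables outside $Y'$, and let $T(w)$ be the table over $Y'$ obtained by substituting $w$ in $f$. A list of product tables over $Y'$ is *five-separated* iff $Y'$ can be partitioned into five sets on each of which their factors are linearly independent.

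**Lemma 6** *Suppose that, for all $w$ in a nonempty open set, $T(w)$ is the sum of a five-separated list of at most $R$ product tables. Then $P$ is a sum of at most $R$ real tables, each of which disconnects $Y'$.*

**Proof:** By (S), on some open box we have $T(w)=\sum_hT^h(w)$ with a fixed number of terms, a fixed partition, and factors that are smooth in $w$.

Fix $w$. For each of the five sets, choose a basis of its tables that contains the factors of all the $T^h(w)$. Let $O_h$ be the span of those products of basis elements that use the factor of $T^h(w)$ in at least three of the five positions. No product qualifies for two values of $h$, so the sum of the spaces $O_h$ is direct.

Differentiate twice along a line on which only the weights of one variable $u\notin Y'$ change. The second derivative of $T$ is zero, and by the product rule that of $T^h$ lies in $O_h$. Hence each is zero. The same argument applies to the operator $\sum_{c\in u}w_c\partial_c-1$, which also annihilates $T$.

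Thus $T^h$ is linear in the weights of each variable outside $Y'$, and so it defines a table $g^h$ over $U$. The identities $f=\sum_hg^h$ and $g^hg^h_{ab}=g^h_ag^h_b$, for atoms of different members of $Y'$, hold on an open set and therefore everywhere. Lemma 5 completes the proof. $\square$

**Lemma 7** *Let $F$ be a vector-valued polynomial in the weights of a nonempty set $B$ of indicators, linear in the weights of each. Suppose that on an open box its Jacobian has constant rank, and that at each point $F_b=M\ell_b$ for all $b\in B$, with $M$ a linear map depending on the point. Call $\kappa$ normal at a point if it is orthogonal to every $F_b$ there.*

*(i) For each normal $\kappa$ there is a symmetric bilinear form $q$ with $\kappa\cdot F_{bb'}=q(\ell_b,\ell_{b'})$ for all $b,b'\in B$.*

*(ii) If all these products vanish throughout the box, then the span of the $F_b$ is constant on the box and contains every value of $F$, inside the box or not. This is the case if $B$ contains a view at every point of the box.*

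**Proof:** By the constant rank theorem, the image of a small neighborhood is a manifold. Let $\mathrm{II}_\kappa$ be its second fundamental form in the direction $\kappa$. Then

$$\kappa\cdot F_{bb'}=\mathrm{II}_\kappa(F_b,F_{b'}), \tag{4}$$

and (i) holds with $q(x,y)=\mathrm{II}_\kappa(Mx,My)$.

If the products vanish, then the derivatives of the vectors $F_b$ stay in their span, so that span is constant. It contains $F=\sum_{b\in i}z_bF_b$ on the box, and hence everywhere, because $F$ is a polynomial. Finally, $F_{bb'}=0$ for atoms of one indicator, so $q$ vanishes on each $V_i$. If $B$ contains a view, then $q=0$. $\square$

**Proof of Theorem 1:** Section 2 showed that (c) implies (b) and that (b) implies (a). Assume (a). Lemma 5 settles $k=0$, so let $k\ge1$, $r=k+1$ and $V=\mathbb R^r$. Let $z^0$ be the evidence in the hypothesis.

*Step 1: the views persist.* In each view choose $r$ atoms whose vectors form a basis at $z^0$. For atoms $a,b$ of one indicator, let $I$ and $J$ be the chosen atoms of two views that do not contain it. Wherever the matrix $f_{IJ}$ of second derivatives is invertible, (2) gives

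$$f\;\ell_a\cdot\ell_b=f_{aJ}\,f_{IJ}^{-1}\,f_{Ib}. \tag{5}$$

By (2) and (5), the Gram matrix of all the $\ell_a$ is a rational function of $z$, continuous at $z^0$. Being a view is an open condition on this matrix. So the five views remain views on an open box $\Omega$ around $z^0$.

*Step 2: balanced partitions have rank $r$.* Call $A\subseteq Y$ *balanced* if both $A$ and $B=Y\setminus A$ contain one of the five views. Fix the weights of the covariates.

For fixed $z_A$, apply Lemma 7 to $F(z_B)=(f_a)_{a\in A}$, whose Jacobian has rank $r$ by (2). It shows that the polynomials $f_a(z_A,\cdot)$, $a\in A$, satisfy exactly the same linear relations as the vectors $\ell_a$.

We may therefore apply Lemma 7 again, to the map that sends $z_A$ to the polynomial $f(z_A,\cdot)$. All its values lie in one space of dimension $r$. Hence, for $z\in\Omega$, the joint table of $A$ and $B$ under $P_z$ has rank $r$.

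*Step 3: the values form an algebra.* Fix $z\in\Omega$. The pairing $E_z[gg']$ between functions $g$ of a balanced set and functions $g'$ of its complement has rank $r$, and linear statistics already attain this rank. So the value map extends uniquely to all such functions in such a way that

$$E_z[gg']=[g]\cdot[g']. \tag{6}$$

The value of $g$ is determined by testing it against any view in the complement. It is therefore unchanged when the balanced set is enlarged to another balanced set.

Partition $Y$ into sets $Y_1,\dots,Y_4$, each containing one of the views. For $u,v\in V$ and $i\ne j$, choose functions $g$ of $Y_i$ and $g'$ of $Y_j$ with values $u$ and $v$, and define $uv=[gg']$. By (6), this does not depend on the choice of $g$ and $g'$.

Nor does it depend on $i$ and $j$. Let $g''$ be a function of a third set $Y_l$ with value $v$. Then $g'-g''$ has value zero on $Y_j\cup Y_l$, and testing against the fourth set gives $[gg']=[gg'']$. The first factor can be moved in the same way. In particular, the product is commutative, with unit $\mathbf 1$.

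Let $g_1,\dots,g_4$ be functions of $Y_1,\dots,Y_4$ with values $u,v,x,y$. Evaluating $E_z[g_1g_2g_3]$ and $E_z[g_1g_2g_3g_4]$ by (6) along different partitions gives

$$(uv)\cdot x=u\cdot(vx),\qquad (uv)\cdot(xy)=(ux)\cdot(vy).$$

So the multiplication operators are symmetric and commute, and the product is associative. These operators form a space of dimension $r$, and in a common eigenbasis they are therefore all the diagonal matrices. Thus $V$ has a basis of idempotents $e_1,\dots,e_r$ with $e_he_{h'}=0$ for $h\ne h'$ and $\sum_he_h=\mathbf 1$. They are mutually orthogonal. (This passage from associativity to an orthogonal decomposition follows Boralevi et al., 2017.)

*Step 4: the idempotents are classes.* Let $i\in Y_1\cup Y_2$. Let $\phi$ be a function of $i$, and let $g$ be a function of the rest of $Y_1\cup Y_2$. Choose $g_3$ on $Y_3$ with $[g_3]=[\phi]$. The set $Y_3\cup\{i\}$ is balanced, so for every function $g_4$ of $Y_4$,

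$$E_z[\phi\, g\,g_4]=E_z[g_3\,g\,g_4]=[g]\cdot([\phi][g_4]).$$

Hence $[\phi g]=[\phi][g]$. The same holds on $Y_3\cup Y_4$. Write $[\phi]_h$ for the coefficient of $e_h$ in $[\phi]$. By induction and (6),

$$E_z\Big[\prod_{i\in Y}\phi_i\Big]=\sum_{h=1}^r|e_h|^2\prod_{i\in Y}[\phi_i]_h$$

for arbitrary functions $\phi_i$ of the individual indicators.

So the marginal of $P_z$ on $Y$ is a sum of $r$ product tables. The list is five-separated, because the numbers $[X_a]_h$ for the atoms of a view form a matrix of rank $r$. Dividing out the weights of the indicators gives the same conclusion for $T(w)$. By Lemma 6,

$$f=g^1+\dots+g^r, \tag{7}$$

where each real table $g^h$ disconnects $Y$. There are exactly $r$ terms by Step 2.

*Step 5: the tables are nonnegative.* Take any evidence $z$ at which all the $g^h$ and all the determinants used in (5) are nonzero. Such evidence is dense. Let $G$ be the matrix with entries $g^h_a$, and let $D$ be the diagonal matrix with entries $1/g^h$.

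For atoms of different indicators, $g^h_{ab}=g^h_ag^h_b/g^h$, so $f_{ab}=(G^{\mathsf T}DG)_{ab}$. The square matrices $G_I$ and $G_J$ are invertible because $f_{IJ}$ is. Substituting in (5) shows that

$$f\;\ell_a\cdot\ell_b=(G^{\mathsf T}DG)_{ab}$$

for atoms of the same indicator as well. Hence $G_I^{\mathsf T}DG_I$ is positive semidefinite, and every $g^h(z)$ is positive.

By continuity, $g^h\ge0$ for all nonnegative weights. Weights equal to 0 or 1 pick out the entries of $g^h$, so these are nonnegative. Setting $P(h,U)=g^h(U)$ proves (c).

For uniqueness, consider another sum of at most $r$ tables that disconnect $Y$. By (K), its terms agree with those of (7), in some order, at each $w$ in an open set. Agreement in a fixed order is a polynomial condition, and there are finitely many orders. So one order works identically. $\square$

**Proof of Theorem 2:** By (S), choose the vectors $\ell_a$ smoothly on an open box $\Omega$ of evidence. Shrink $\Omega$ so that every subfamily has constant rank. Put $D=4(k+1)^3$.

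*Step 1: pruning.* As long as deleting at most $D$ indicators lowers the dimension of the span of the remaining $\ell_a$, delete them. If no indicator remains, then at most $(k+1)D$ were deleted, and we take $Y'=\emptyset$. Otherwise at most $kD$ were deleted, and the remaining set $Y_0$ keeps its span $V$ after any $D$ further deletions.

If $\dim V=1$, all covariances between members of $Y_0$ vanish on $\Omega$, and Lemma 5 applies. Otherwise, lowering $k$ if necessary but keeping $D$, assume that $\dim V=r=k+1\ge2$. Put $s=r(r+1)/2$. Then

$$(s+1)(r+1)+(6k+4)r\le4r^3\le D. \tag{8}$$

This inequality covers all further deletions and all spanning requirements below.

*Step 2: few relations are curved.* A *circuit* is a minimal dependent family of vectors $\ell_a$, $a\in Y_0$. Its *carrier* $A$ is the set of indicators involved, so $|A|\le r+1$. Let $\sum_a\kappa_a\ell_a=0$ be its relation, and put $B=Y_0\setminus A$.

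The map $F(z_B)=(f_a)_{a\in A}$ satisfies the hypotheses of Lemma 7, with $Mx=f\,(\ell_a\cdot x)_{a\in A}$, and $\kappa$ is normal. So there is a symmetric operator $Q$ on $V$ such that

$$\sum_a\kappa_af_{abb'}=f\;\ell_b\cdot Q\ell_{b'}\qquad(b,b'\in B), \tag{9}$$

and $\mathrm{II}_\kappa(Mx,My)=f\,x\cdot Qy$. Call the circuit *curved* if $Q\ne0$. Shrink $\Omega$ so that each circuit is curved everywhere or nowhere.

Take a second circuit, with relation $\kappa'$, operator $Q'$ and carrier $A'$ disjoint from $A$. We claim that

$$Q\ell_b\cdot Q'\ell_b=0\qquad\text{for all }b\in Y_0\setminus(A\cup A'). \tag{10}$$

The direction $\kappa'$ lies in the kernel of the Jacobian of $F$. It is therefore the initial velocity of a curve in a fiber of $F$. Along this curve the image point and the form $\mathrm{II}_\kappa$ are fixed, and by (4),

$$\mathrm{II}_\kappa(F_b,F_b)=\kappa\cdot F_{bb}=0.$$

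By (9) for the second circuit, the initial derivative of $F_b$ along the curve is $MQ'\ell_b$. Differentiating the last equation gives (10).

Suppose there were $s+1$ curved circuits with disjoint carriers. The symmetric operators form a space of dimension $s$, so one operator, say $Q$, would be a combination of the others. By (10), $|Q\ell_b|^2=0$ for every $b$ outside the carriers. These $\ell_b$ span $V$ by (8), so $Q=0$, a contradiction.

Delete the carriers of a maximal family of curved circuits with disjoint carriers. This removes at most $s(r+1)$ indicators and leaves a set $Y_1$ that contains no curved circuit. Every linear relation is a combination of circuits, so Lemma 7(ii) yields the following for every $z\in\Omega$.

**(L)** *Let $A\subseteq Y_1$ with $|A|\le2r$, and let $g$ be a linear statistic on $A$ with value zero. Then $E_z[gg']=0$ for every function $g'$ of $Y_1\setminus A$.*

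*Step 3: moments of the factors.* Choose disjoint sets $B_0,\dots,B_{k+3}\subseteq Y_1$, each having at most $r$ indicators and spanning $V$. Let $Y'$ be the rest of $Y_1$. By (8), $Y'$ contains $5k$ further disjoint spanning sets. Steps 2 and 3 omit at most $D$ indicators, so the total omitted is within the stated bound.

Fix $z\in\Omega$. Regard $V$ as the space of polynomials of degree at most one in $k$ indeterminates, with $\mathbf 1$ as the constant 1. For $v\in V$ and $j\ge1$, choose a linear statistic $v^{(j)}$ on $B_j$ with value $v$, linearly in $v$ and with $\mathbf 1^{(j)}=1$. For a function $g$ of $Y'\cup B_0$, put

$$\langle v_1\cdots v_n,\ g\rangle=E_z\big[v_1^{(1)}\cdots v_n^{(n)}\,g\big],\qquad n\le k+2 .$$

By (L), a factor may be moved to an unused set $B_j$, and one such set is always available. So the expression is symmetric in $v_1,\dots,v_n$, and it defines $\langle p,g\rangle$ for all polynomials $p$ of degree at most $k+2$. We have $\langle vv',1\rangle=v\cdot v'$. By (L) again,

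$$\langle p,\ X_ag\rangle=\langle p\,[X_a],\ g\rangle \tag{11}$$

whenever $a\in Y'\cup B_0$, $\deg p\le k+1$, and $g$ does not involve the indicator of $a$.

*Step 4: the factors are bits.* Let $\phi$ be a function of an indicator $i\in B_0$, and put $u=[\phi]$. For small $t$, multiplying the weights of $i$ by $1-t\phi$ gives evidence $z'\in\Omega$. At $z'$, some linear statistic $\gamma_t$ on $B_1$ has the same value as $1/(1-t\phi)$. Property (L) at $z'$ gives

$$E_z[(1-t\phi)\,\gamma_t\,g']=E_z[g']$$

for every function $g'$ of $Y_1\setminus(B_1\cup\{i\})$. Let $v_t$ be the value of $\gamma_t$ at $z$. By (L) and (11),

$$\big\langle\big(v_t(1-tu)-1\big)p,\ g\big\rangle=0 \tag{12}$$

for all $p$ of degree at most $k$ and all functions $g$ of $Y'$.

Define a symmetric operator $N$ on $V$ by $Nv\cdot v'=\langle uvv',1\rangle$. Write $\mathbf 1=\sum_\alpha e_\alpha$, where the $e_\alpha$ are eigenvectors of $N$ with distinct eigenvalues $c_\alpha$. Taking $p\in V$ and $g=1$ in (12) gives $v_t-tNv_t=\mathbf 1$. Hence

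$$v_t=\sum_\alpha \frac{e_\alpha}{1-tc_\alpha}.$$

Substitute this in (12). The functions $t/(1-tc_\alpha)$ are linearly independent, so

$$\langle(u-c_\alpha)e_\alpha\,p,\ g\rangle=0\qquad(\deg p\le k).$$

Now let $\deg p\le k-1$. Use this equation for $\alpha$ with multiplier $e_\beta p$, and for $\beta\ne\alpha$ with multiplier $e_\alpha p$, and subtract. The result is $\langle e_\alpha e_\beta\,p,g\rangle=0$. Summing over $\beta\neq\alpha$ gives

$$\langle(e_\alpha^2-e_\alpha)\,p,\ g\rangle=0\qquad(\deg p\le k-1). \tag{13}$$

Since $u=N\mathbf 1=\sum_\alpha c_\alpha e_\alpha$, and $B_0$ spans $V$, the elements satisfying (13) span $V$. Choose $k$ of them, $e_1,\dots,e_k$, which together with $\mathbf 1$ form a basis, and use these as the indeterminates.

*Step 5: the mixture.* For $h\in\{0,1\}^k$, let $\delta_h$ be the multilinear polynomial that equals 1 at $h$ and 0 at the other points of $\{0,1\}^k$. For functions $g$ of $Y'$, put $E^h[g]=\langle\delta_h,g\rangle$. These functionals sum to $E_z$. By (11) and (13),

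$$E^h[X_ag]=[X_a](h)\;E^h[g]$$

when $a\in Y'$ and $g$ does not involve its indicator. So each nonzero $E^h$ is given by a product table.

These tables are five-separated. On a union of $k$ disjoint spanning sets, products of linear statistics realize every multilinear monomial in $h$, so the factors there are linearly independent. The set $Y'$ contains five disjoint such unions.

This holds for every $z\in\Omega$, with the same $Y'$. Dividing out the weights of $Y'$ and applying Lemma 6 completes the proof. $\square$

**Verification of Example 2:** Suppose the retained indicators were a mixture of $R$ product distributions. Subtract this mixture from the four signed terms, obtaining at most $R+4$ product tables with sum zero. By (3), the tables of one component differ on at most $R+2$ indicators. Any two of the four signed terms differ on at least $m-E>R+2$ indicators. So the term of negative weight shares its component with none of the other three. That term is then a sum of nonnegative tables, which is impossible. $\square$

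**Proof of Theorem 3:** Write each table $P(Y,Z=\boldsymbol Z)$ as the sum of its classes, with their weights included. An event of probability zero has no classes. For a covariate $e\notin Z$,

$$P(Y,Z=\boldsymbol Z,e=0)+P(Y,Z=\boldsymbol Z,e=1)-P(Y,Z=\boldsymbol Z)=0 .$$

Break this relation into components. Suppose a component contains $s$ classes from one of the three tables and at most $s$ from each of the others. If $s\ge2$, then (3) gives $5(s-1)\le3s-2$, which is impossible. So $s=1$. By positivity, every component contains exactly one class of the coarser stratum.

Thus each class of a finer stratum has a unique *parent*, and each class of the coarser stratum is the sum of its children, at most one for each value of $e$. By (3), a child and its parent have the same marginals on all indicators but at most one.

Now forget two covariates, in either order. The two grandparents of a class differ from it on at most two indicators each, and so from each other on at most four. Distinct classes of one stratum differ on at least five indicators, so the grandparents coincide. Any two orders of forgetting are related by exchanges of adjacent steps. Hence every class has a well-defined ancestor $h$ among the $r$ classes for $Z=\emptyset$, and each stratum has at most one class with a given ancestor.

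Define a nonnegative table $g^h$ over $U$ by taking, for each value of all the covariates, the class with ancestor $h$, or zero if there is none. Then $P=\sum_hg^h$. Since parents are sums of their children, summing $g^h$ over a stratum gives that stratum's class with ancestor $h$, or zero. This proves the assertion about classes.

Finally, let $a$ and $b$ belong to different indicators, and put $\Delta=g^hg^h_{ab}-g^h_ag^h_b$. We have just shown that $\Delta$ vanishes whenever each covariate has weights $(1,0)$, $(0,1)$ or $(1,1)$. But $\Delta$ is a quadratic form in the two weights of each covariate, and a quadratic form that vanishes at these three points is zero. Treating the covariates one at a time gives $\Delta=0$. By Lemma 5, $g^h$ disconnects $Y$. $\square$

**Proof of Corollary 4:** Each choice of the sets $I$ and $J$ in (5) defines, together with (2), a matrix $L(z)$ of rational functions, namely the candidate Gram matrix. There are finitely many choices. Consider their minors of order $k+2$ and the differences $L_{ab}-L_{ba}$, and exclude the zero sets of those that are not identically zero.

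Suppose the hypothesis holds at a remaining $z$. Then the corresponding $L$ is identically symmetric and of rank at most $k+1$. It has $k+1$ positive eigenvalues at $z$, so near $z$ it is the Gram matrix of vectors $\ell_a\in\mathbb R^{k+1}$ satisfying (2).

The vector $\sum_{a\in i}z_a\ell_a$ has inner product $f_b/f$ with each $\ell_b$, $b\notin i$. Comparing two indicators on a view that contains neither shows that it is the same unit vector $\mathbf 1$ for all $i$. The vectors $z_a\ell_a-E_z[X_a]\,\mathbf 1$ are then loadings in a space of dimension $k$. So there are $k$ factors for all evidence near $z$.

Steps 1–4 of the proof of Theorem 1 use no more than this, and they give (7). If the tables are nonnegative, then $Y$ is $(k+1)$-disconnected and hence totally $k$-factorial. The converse is Step 5. $\square$

## References

Allman, E. S., Matias, C., and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37.

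Allman, E. S., Rhodes, J. A., Sturmfels, B., and Zwiernik, P. (2015). Tensors of nonnegative rank two. *Linear Algebra and its Applications*, 473.

Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Boralevi, A., Draisma, J., Horobeţ, E., and Robeva, E. (2017). Orthogonal and unitary tensor decomposition from an algebraic perspective. *Israel Journal of Mathematics*, 222.

Geiger, D., and Heckerman, D. (1990). Separable and transitive graphoids. *Sixth Conference on Uncertainty in Artificial Intelligence*. arXiv:1304.1145.

Geiger, D., and Heckerman, D. (1993). Dependence and relevance: a probabilistic view. arXiv:1611.02126.

Geiger, D., and Heckerman, D. (1996). Knowledge representation and inference in similarity networks and Bayesian multinets. *Artificial Intelligence*, 82.

Gibson, W. A. (1959). Three multivariate models: factor analysis, latent structure analysis, and latent profile analysis. *Psychometrika*, 24.

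Junker, B. W., and Ellis, J. L. (1997). A characterization of monotone unidimensional latent variable models. *Annals of Statistics*, 25.

Kruskal, J. B. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications*, 18.

Lovitz, B., and Petrov, F. (2023). A generalization of Kruskal's theorem on tensor decomposition. *Forum of Mathematics, Sigma*, 11.

Meredith, W. (1964). Notes on factorial invariance. *Psychometrika*, 29.

Moshkovitz, G., and Zhu, D. G. (2026). Schur complements for tensors and multilinear commutative rank. arXiv:2603.11038.

Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

Pearl, J., and Tarsi, M. (1986). Structuring causal trees. *Journal of Complexity*, 2.

Shpilka, A., and Volkovich, I. (2010). On the relation between polynomial identity testing and finding variable disjoint factors. *ICALP 2010*.

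Silva, R., Scheines, R., Glymour, C., and Spirtes, P. (2006). Learning the structure of linear latent variable models. *Journal of Machine Learning Research*, 7.

Spearman, C. (1904). "General intelligence," objectively determined and measured. *American Journal of Psychology*, 15.
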